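# LOWER AND UPPER BOUNDS FOR THE BFGS METHOD ON MULTIPLICATIVE BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i=1,\dots,m, \tag{1}$$

with $f,-g_1,\dots,-g_m$ convex and of class $C^2$ on $R^n$. Write $X$ for the feasible set, $\operatorname{Int}X$ for the set where all $g_i$ are positive, $\mu^*$ for the optimal value and $X^*$ for the optimal set. Throughout, $\operatorname{Int}X\neq\emptyset$, $X^*$ is nonempty and bounded, and $f>\mu^*$ on $\operatorname{Int}X$. We call (1) *quadratic* if $f$ and all $g_i$ are polynomials of degree at most two.

Extending the work of Iri and Imai [8], Dumitru and Luban [2] fix $\mu\le\mu^*$ and $q>0$ and minimize one of the convex functions

$$\Phi(x)=(f(x)-\mu)^p\prod_{i=1}^m g_i(x)^{-q},\qquad p>1+mq, \tag{2}$$

$$\psi(x)=(f(x)-\mu)^p\sum_{i=1}^m g_i(x)^{-q},\qquad p>1+q. \tag{3}$$

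When $\mu=\mu^*$, one minimization solves (1). When $\mu<\mu^*$, they show that at the minimizer the ratio $(f-\mu^*)/(\mu^*-\mu)$ is at most $mq/(p-mq)$ for the product function (2), and at most $q/(p-q)$ for the sum type function (3). These estimates favour the sum type function and a large ratio $p/q$.

The estimates leave out the cost of the minimization, which in [2] is done by the BFGS method. For a function $F$, a point $x^0$ and a matrix $B_0\succ0$, this method is

$$s^k=x^{k+1}-x^k=-\alpha_kB_k^{-1}\nabla F(x^k),\qquad y^k=\nabla F(x^{k+1})-\nabla F(x^k),$$

$$B_{k+1}=B_k-\frac{B_ks^k(B_ks^k)^T}{(s^k)^TB_ks^k}+\frac{y^k(y^k)^T}{(s^k)^Ty^k}. \tag{4}$$

All our results count iterations in exact arithmetic with *exact line searches*, so that $\nabla F(x^{k+1})^Ts^k=0$.

For Newton's method on the Iri–Imai function of a linear program, a polynomial bound is known [7]. Den Hertog, Roos and Terlaky [6] gave non-polynomial upper bounds for Newton path following with the inverse barrier, which is the sum occurring in (3).

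For BFGS, Powell [14] proved convergence on smooth convex functions with bounded level sets. Explicit local rates are due to Rodomanov and Nesterov [16], and global rates with exact searches to Jin, Jiang and Mokhtari [9]. These rates, like the analysis of Gao and Goldfarb [4], depend on uniform bounds for the Hessian. Jin and Mokhtari [10] assume instead strong self-concordance, which barrier functions do not have on their whole domain. The polynomial quasi-Newton method of Gondzio and Sobral [5] takes Newton steps as well. Known bad examples for BFGS concern nonconvex functions [12], nonsmooth functions [18], or the order of superlinear convergence [11].

In this paper we prove the following.

* For all admissible $p,q$ there are quadratic problems in two variables, of input length $O(\ln N)$, with starting points from which BFGS applied to the **sum type** function with $\mu=\mu^*$ needs at least $N\ln(1/\varepsilon)$ iterations to reduce the error by the factor $\varepsilon$. The cost is thus exponential in the input length, even though $B_0$ is the exact Hessian (Proposition 4).
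* For the **product** function, with $\mu=\mu^*$ and $q$ below an absolute constant, a fixed problem with one constraint can require $\Omega((p/q)\ln(1/\varepsilon))$ iterations (Proposition 5).
* Nothing exponential occurs for the product function on quadratic problems. The number of iterations is at most polynomial in $n,m,p,1/q,1/(p-1-mq)$ and in logarithmic measures of the accuracy and the starting data (Proposition 9 and Corollary 1). For $p\ge1+2q$, the preceding example attains this bound up to a constant factor.

The last argument also gives a polynomial bound for every nondegenerate self-concordant function that is bounded below (Proposition 10). We know of no earlier bound of this kind for the unmodified BFGS method.

**2. Basic propositions.** For the function (2) put $r=p-1-mq>0$ and

$$b_0=\frac{\nabla f}{f-\mu},\qquad b_i=\frac{\nabla g_i}{g_i}-b_0,\qquad c=rb_0-q\sum b_i,\qquad P_0=\frac{\nabla^2f}{f-\mu},\qquad P_i=-\frac{\nabla^2g_i}{g_i}.$$

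Here and in Section 6, sums over $i$ run from $1$ to $m$.

**Proposition 1.** *We have $w:=\nabla\ln\Phi=b_0+c$ and*

$$H:=\frac{\nabla^2\Phi}{\Phi}=cc^T+rb_0b_0^T+q\sum b_ib_i^T+pP_0+q\sum P_i. \tag{5}$$

*If (1) is quadratic, then $H\succ0$ on $\operatorname{Int}X$.*

Proof. Differentiation gives $w=pb_0-q\sum(b_0+b_i)=b_0+c$ and

$$H=ww^T-pb_0b_0^T+q\sum(b_0+b_i)(b_0+b_i)^T+pP_0+q\sum P_i.$$

Expanding and using $c+q\sum b_i=rb_0$, we obtain (5). All its terms are positive semidefinite. If $v^THv=0$ and the data are quadratic, then $f$ and all $g_i$ are invariant under translation along $v$. Since $X^*$ is bounded, $v=0$. ∎

From $B_{k+1}s^k=y^k$ and the exact search we get

$$(y^k)^Ts^{k+1}=0. \tag{6}$$

In the plane, (6) determines the next search line. The use of this fact together with cyclic patterns of steps goes back to Powell [15]; see also [12]. We apply it to the model function

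$$E(u,v)=-u-\ln(v-u^2/2).$$

To a point $(u,v)$ and a search line of slope $\sigma$ through it we attach the *state* $(a,d)=(v-u^2/2,\ \sigma-u)$. Then $\nabla E=a^{-1}(u-a,-1)$.

Start at $(0,a)$ with slope $d$, and let $(a',d')$ be the next state. The minimum on the line is at $u=d+a'$, and $a'=a+du-u^2/2$. Hence $a'^2+2a'=2a+d^2$. The difference of the gradients is

$$y=(1+d/a',\ 1/a-1/a'). \tag{7}$$

If $a'\neq a$, the next line has slope $a(a'+d)/(a-a')$, so that $d'=a'(a'+d)/(a-a')$. Since $(a'-d)(a'+d)=2(a-a')$, the new state is $T(a,d)=(a',d')$, where

$$a'=\sqrt{1+2a+d^2}-1,\qquad d'=\frac{2}{1-d/a'}. \tag{8}$$

**Proposition 2.** *Let $R_0,\dots,R_3$ be the rectangles of Table 1, and let $R_4=R_0$. Then $T$ maps $R_j$ into the interior of $R_{j+1}$.*

*Table 1*

| $j$ | $R_j$ | enclosure of $a'$ | enclosure of $d'$ |
|---|---|---|---|
| 0 | $[27,\,33]\times[0.98,\,1.01]$ | $[6.4806,\,7.2475]$ | $[2.3129,\,2.3690]$ |
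| 1 | $[6.48,\,7.25]\times[2.31,\,2.37]$ | $[3.3927,\,3.5954]$ | $[5.6822,\,6.4947]$ |
| 2 | $[3.39,\,3.6]\times[5.68,\,6.5]$ | $[5.3279,\,6.1029]$ | $[-33.62,\,-28.45]$ |
| 3 | $[5.3,\,6.2]\times[-33.7,\,-28.4]$ | $[27.60,\,32.90]$ | $[0.9857,\,0.9880]$ |

Proof. The number $a'$ increases with $a$ and with $|d|$, so its extreme values are taken at corners. This gives the third column. In particular $a'<2a$ on $R_0,R_1,R_2$, and $a'>2a$ on $R_3$.

On each rectangle $d/a'$ is monotone in $a$. It is also monotone in $d$, because

$$\frac{\partial}{\partial d}\Big(\frac d{a'}\Big)=\frac{2a-a'}{a'^2(a'+1)}.$$

Its corner values all exceed $1$ for $j=2$ and are all below $1$ for the other $j$. Hence the extreme values of $d'$ are also taken at corners. Evaluating (8) there and rounding outwards gives the last column. ∎

We now transfer this cycle to barrier functions. For $h>0$ and $x_2>0$ define

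$$a(x)=\frac1{2h^2}\Big(1-\frac{x_1^2}{2x_2}\Big),\qquad x^0=\Big(-1,\ \frac1{2-120h^2}\Big), \tag{9}$$

so that $a(x^0)=30$.

**Proposition 3.** *There is an absolute constant $\eta\in(0,1/100)$ with the following property. Let $p>q>0$, $\mu\le0$, $0<h\le\eta$ and $\beta:=2(p-q)h\le\eta$. Let $F$ have a continuous positive definite Hessian on an open convex set containing $\{x_2>x_1^2/2\}$. Suppose that, where $3\le a(x)\le34$,*

$$F(x)=(x_2-\mu)^p\,x_2^{-q}\,e^{\beta\chi(a(x))}, \tag{10}$$

*with $|\chi'(a)+a^{-1}|\le\eta$ and $|\chi''(a)-a^{-2}|\le\eta$ on $[3,34]$. Start BFGS at $x^0$ with $B_0=\nabla^2F(x^0)$. Then*

$$x_2^{k+1}\ge e^{-30h}x_2^k$$

*for every $k$ such that $p|\mu|\le\eta(p-q)x_2^j$ for all $j\le k$.*

Proof. All constants in the symbols $O(\cdot)$ below are absolute. To a point $x$ with $x_1<0$ and a line of slope $\sigma$ through it we attach the state

$$\Big(a(x),\ \frac{\sigma-x_1}{h|x_1|}\Big).$$

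We prove by induction that $x_1^k<0$ and that the state at $x^k$ lies in $R_{k\bmod4}$.

Put $\xi=-x_1^k$ and introduce affine coordinates by

$$x_1=-\xi(1-hu),\qquad x_2=\xi^2(\tfrac12-hu+h^2v). \tag{11}$$

A point $(u,v)$ with a line of slope $\tilde\sigma=dv/du$ then has the state

$$\Big(\frac{v-u^2/2}{1-2hu+2h^2v},\ \ \frac{\tilde\sigma-u}{1-hu}\Big). \tag{12}$$

Let $Q=\{|u|\le13,\ 3.2\le v-u^2/2\le33.5\}$. For small $\eta$ this set contains $x^k$, and (10) holds on it. There

$$\frac{\ln F}{\beta}=\text{const}+\frac{\ln(1-2hu+2h^2v)}{2h}+\chi(a(x))+\frac p\beta\ln\Big(1-\frac\mu{x_2}\Big).$$

The first and second derivatives of the last term are $O(p|\mu|/((p-q)x_2^k))=O(\eta)$. Those of the two preceding terms differ by $O(\eta)$ from the derivatives of $-u$ and of $-\ln(v-u^2/2)$. It follows that $F/F(x^k)=1+O(\beta)$ on $Q$. Consequently, in the variables $(u,v)$, the function $\tilde F=F/(\beta F(x^k))$ satisfies

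$$\nabla\tilde F=\nabla E+O(\eta),\qquad\nabla^2\tilde F=\nabla^2E+O(\eta)\qquad\text{on }Q. \tag{13}$$

The Newton direction, the exact search and relation (6) are unaffected by affine changes of variables and by positive constant factors.

At $(0,a)$ we have $\nabla E=(-1,-a^{-1})$ and $\nabla^2E=\operatorname{diag}(a^{-1},a^{-2})$. The Newton direction of $E$ therefore has slope $1$. By (12) and (13), the initial state is $(30,1+O(\eta))$, which lies in $R_0$.

Suppose that the state $(a,d)$ at $x^k$ lies in $R_j$, and put $(a',d')=T(a,d)$. The search line passes through $(0,a+O(h))$ with slope $d$. On this line $E$ has a nondegenerate minimum at $u=d+a'+O(h)$. Table 1 gives $|d+a'|\le12.7$, so this minimum is interior to $Q$, uniformly in the state.

By (13), $\tilde F$ has a stationary point on the line within $O(\eta)$ of that minimum. By strict convexity this point is $x^{k+1}$. The difference of the gradients of $\tilde F$ is (7) up to $O(\eta)$. Its second component is bounded away from zero, because the $a$-intervals of $R_j$ and $R_{j+1}$ are disjoint.

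By (6) and (12), the next state is thus $T(a,d)+O(\eta)$. For small $\eta$ it lies in $R_{j+1}$, by Proposition 2. Finally, (11) gives $x_1^{k+1}<0$ and

$$x_2^{k+1}/x_2^k\ge1-26h-O(h^2)\ge e^{-30h}.\qquad∎$$

The starting data were used only to place the first state in $R_0$, so the conclusion holds on an open set of starting data. For example, in the rational variables $(5.47u,v)$ given by (11) with $\xi=1$, one may take $B_0=I$. The first state is then $(30,\ 5.47^2/30+O(\eta))\in R_0$.

With exact searches, (6) also holds for the DFP method and for the Hestenes–Stiefel and Polak–Ribière conjugate gradient methods without restarts. Started along the negative gradient in those variables, these methods obey the lower bounds of the next two sections as well.

**3. An exponential lower bound for the sum type function.**

**Proposition 4.** *Let $q>0$ and $p>1+q$. There are an integer $m$, positive rationals $t_1,\dots,t_{m-1}$ and a number $c_0>0$ with the following property. For every sufficiently large integer $N$, with $h=1/(30N)$, there are positive integers $M_i=O(N^{2+1/q})$ such that the statement below holds for the problem*

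$$\min x_2,\qquad g_i=M_i\big((1+2h^2t_i)x_2-x_1^2/2\big)\ge0\quad(i<m),\qquad g_m=x_2\ge0, \tag{14}$$

*whose optimal value is $\mu^*=0$.*

*Let $0<\varepsilon<1$ and $-c_0\varepsilon\le\mu\le0$. Apply BFGS to $\psi$ from the point (9) with $B_0=\nabla^2\psi(x^0)$. Then $f(x^k)\le\varepsilon f(x^0)$ implies $k\ge N\ln(1/\varepsilon)$.*

Proof. We use the identity

$$\frac1a=q\int_0^\infty t^{q-1}(a+t)^{-q-1}\,dt.$$

The integral and its derivative in $a$ converge uniformly on $[3,34]$. Truncate the integral at both ends and take a Riemann sum with rational nodes $t_i>0$. This gives weights $\omega_i>0$ such that

$$\chi_0(a)=\sum_{i<m}\omega_i(a+t_i)^{-q}$$

satisfies $|\chi_0'+a^{-1}|\le\eta/2$ and $|\chi_0''-a^{-2}|\le\eta/2$ on $[3,34]$. These choices depend only on $q$.

Put $\beta=2(p-q)h$ and $M_i=\lceil(\beta\omega_i)^{-1/q}/(2h^2)\rceil$. Problem (14) satisfies our standing assumptions, with $X^*=\{0\}$. By Proposition 1, applied to each constraint separately, the terms of $\psi$ with $i<m$ have positive definite Hessians. The last term is convex by (5).

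Since $g_i=2h^2M_ix_2(a(x)+t_i)$ for $i<m$, the function $\psi$ has the form (10) with

$$\chi(a)=\frac1\beta\ln\Big(1+\sum_{i<m}(2h^2M_i)^{-q}(a+t_i)^{-q}\Big).$$

As $N\to\infty$, we have $\beta\to0$ and $(2h^2M_i)^{-q}/\beta\to\omega_i$. Hence $\chi\to\chi_0$ in $C^2[3,34]$, and Proposition 3 applies for large $N$.

Take $c_0=\eta(p-q)/(2p)$. Since $x_2^0>1/2$, the condition on $\mu$ in Proposition 3 holds as long as $x_2^j>\varepsilon x_2^0$. Until this inequality fails, each step multiplies $f=x_2$ by at least $e^{-1/N}$. ∎

For fixed $p$ and $q$, problem (14) and its starting point are written with $O(\ln N)$ bits. If $-c_0\varepsilon\le\mu<0$, the estimate of [2] quoted in Section 1 shows that the exact minimizer of $\psi$ already satisfies $f\le\varepsilon f(x^0)$. One outer step of the algorithm of [2] therefore reaches the required accuracy, but that step costs exponentially many BFGS iterations.

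**4. A lower bound for the product function.**

**Proposition 5.** *Let $0<q\le\eta$ and $p>1+q$, and consider*

$$\min x_2,\qquad x_2-x_1^2/2\ge0. \tag{15}$$

*Apply BFGS to $\Phi$ with $\mu=\mu^*=0$ and $B_0=\nabla^2\Phi(x^0)$, where $x^0$ is given by (9) with $h=q/(2(p-q))$. Then $f(x^k)\le\varepsilon f(x^0)$ implies*

$$k\ge\frac{p-q}{15q}\ln\frac1\varepsilon.$$

Proof. Here $h\le\eta$, $\beta=q\le\eta$ and $\Phi=x_2^{p-q}(2h^2a(x))^{-q}$. This is (10) with $\chi(a)=-\ln(2h^2a)$. Propositions 1 and 3 give $f(x^k)\ge e^{-30hk}f(x^0)$ for all $k$. ∎

**5. A general estimate for the BFGS method.** We turn to upper bounds. For matrices $B,J\succ0$ and a vector $\gamma$ put

$$S(B,J)=\ln\frac{\det(B+J)^2}{4^n\det B\,\det J},\qquad G(\gamma,B,J)=\gamma^T(B+J)^{-1}\gamma.$$

If $\lambda_j$ are the eigenvalues of $J^{-1}B$, then

$$S=\sum_j\ln\frac{(1+\lambda_j)^2}{4\lambda_j},\qquad 0\le S\le\sum_j|\ln\lambda_j|.$$

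The function $S$ is twice the S-divergence studied by Sra [17].

Matrix potentials for BFGS were introduced by Byrd and Nocedal [1], and they are combined with weighted gradient norms in [16]. Fletcher [3] showed that on a quadratic function the update moves the $\lambda_j$ towards $1$. The potentials of [1] and [16] contain a trace. We use $S$ because it grows only logarithmically at both ends of the spectrum, so that a change of $J$ has an additive cost independent of $B$.

**Proposition 6.** *Let $\gamma\ne0$, $s=-\alpha B^{-1}\gamma$ with $\alpha>0$, $y=Js$ and $\gamma_+=\gamma+y$. Suppose that $s^T\gamma_+=0$, and let $B_+$ be the update (4). Then $\zeta:=S(B,J)-S(B_+,J)\ge0$ and*

$$G(\gamma_+,B_+,J)\le4(e^\zeta-1)\,G(\gamma,B,J).$$

Proof. After a linear change of variables we may take $J=I$. After multiplying $\gamma,s,y$ by a common factor we may take $|s|=1$. Then $y=s$, $\gamma=-Bs/\alpha$ and $\alpha=s^TBs$.

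Put $W=I+B$, $W_+=I+B_+$ and $\tau=s^TBW^{-1}s$. Then

$$s^TW^{-1}s=1-\tau,\qquad s^TBW^{-1}Bs=\alpha-\tau,\qquad0<\tau\le\frac\alpha{1+\alpha},$$

the last inequality by the concavity of $t/(1+t)$. The determinant formula for corrections of rank two gives

$$\frac{\det B_+}{\det B}=\frac1\alpha,\qquad\frac{\det W_+}{\det W}=\frac\tau\alpha(2-\tau)+\frac{\tau^2}\alpha=\frac{2\tau}\alpha.$$

Hence $e^{-\zeta}=4\tau^2/\alpha\le4\alpha/(1+\alpha)^2\le1$.

Write $G$ and $G_+$ for the two quantities to be compared. We have $G=(\alpha-\tau)/\alpha^2$. For $v=W^{-1}s$, direct multiplication gives

$$W_+v=\tau\gamma_++2(1-\tau)s,\qquad W_+s=2s.$$

Thus $\tau W_+^{-1}\gamma_+=v-(1-\tau)s$, and so $\tau G_+=\gamma_+^Tv=1-\tau-\tau/\alpha$. It follows that

$$\frac{G_+}G=\frac\alpha\tau\Big(1-\frac{\alpha\tau}{\alpha-\tau}\Big).$$

Here $\alpha/\tau=4\tau e^\zeta\le4e^\zeta$. Also $\alpha\tau/(\alpha-\tau)\ge4\tau^2/\alpha=e^{-\zeta}$, because $\alpha^2\ge4\tau(\alpha-\tau)$. ∎

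Let $F$ be of class $C^3$ with positive definite Hessian on an open convex set. For a BFGS run put

$$A_k=\nabla^2F(x^k),\qquad S_k=S(B_k,A_k),\qquad\nu_k^2=\nabla F(x^k)^TA_k^{-1}\nabla F(x^k).$$

With $A(t)=\nabla^2F(x^k+ts^k)$, we measure the variation of the Hessian along a step by

$$L_k=\int_0^1\big\|A^{-1/2}\dot AA^{-1/2}\big\|_1\,dt,$$

where $\|\cdot\|_1$ is the sum of the absolute values of the eigenvalues.

**Proposition 7.** *If the run makes $K$ steps and $\nu_K\neq0$, then*

$$K\le5S_0+22\sum_{k<K}L_k+\ln\frac{4\nu_0^2}{\nu_K^2}. \tag{16}$$

Proof. First let $0\prec J\preceq U$ and $\omega=\ln(\det U/\det J)$. Differentiating along the segment from $J$ to $U$, we find

$$0\le\ln\det(B+U)-\ln\det(B+J)\le\omega.$$

Moreover $U\preceq e^\omega J$. Therefore

$$|S(B,U)-S(B,J)|\le\omega,\qquad G(\gamma,B,U)\le G(\gamma,B,J)\le e^\omega G(\gamma,B,U). \tag{17}$$

Fix a step $k$. Splitting $A^{-1/2}\dot AA^{-1/2}$ into its positive and negative parts, write $\dot A=D_+-D_-$ with $D_\pm\succeq0$ and

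$$\int_0^1\operatorname{tr}A^{-1}(D_++D_-)\,dt=L_k.$$

The matrix $U(t)=A(0)+\int_0^tD_+$ is nondecreasing and dominates $A(t)$. Hence $U=U(1)$ dominates every $A(t)$, and

$$\ln\frac{\det U}{\det A(0)}\le\int_0^1\operatorname{tr}A^{-1}D_+,\qquad\ln\frac{\det A(0)}{\det A(t)}\le\int_0^1\operatorname{tr}A^{-1}D_-.$$

So $\ln(\det U/\det A(t))\le L_k$ for all $t$.

The mean $J=\int_0^1A(t)\,dt$ satisfies $y^k=Js^k$ and $J\preceq U$. By the concavity of $\ln\det$, also $\ln(\det U/\det J)\le L_k$. Applying (17) through $U$, we see that replacing $A_k$ by $J$, or $J$ by $A_{k+1}$, increases $S$ by at most $2L_k$ and $\ln G$ by at most $L_k$.

Between these two replacements we apply Proposition 6 and the inequalities $4(e^\zeta-1)\le4\zeta e^\zeta\le e^{5\zeta-1}$. With $G_k=G(\nabla F(x^k),B_k,A_k)$, we obtain

$$S_{k+1}\le S_k-\zeta_k+4L_k,\qquad\ln G_{k+1}\le\ln G_k+5\zeta_k-1+2L_k.$$

Thus $5S_k+\ln G_k$ increases by at most $22L_k-1$ in step $k$.

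At the start, $G_0\le\nu_0^2$. At the end, if $\lambda$ is the largest eigenvalue of $A_K^{-1}B_K$, then

$$\nu_K^2\le(1+\lambda)G_K\le4e^{S_K}G_K\le4e^{5S_K}G_K.$$

Summation over the steps gives (16). ∎

**6. A polynomial bound for the product function.** In this section (1) is quadratic. Put

$$\vartheta=\min\{1,q,r\}^{-1/2},\qquad\kappa=n^2\vartheta^2.$$

For a linear program we may take instead $\kappa=n+n/q+n^2/r$. In both cases $\kappa\ge n$ and $\kappa\ge\vartheta^2$. We write $\|s\|_H=(s^THs)^{1/2}$, with $H$ as in (5).

**Proposition 8.** *We have $w^TH^{-1}w\le4\vartheta^2$. If $\dot H$ is the derivative of $H$ in the direction $s$, then, in the operator norm and in the norm $\|\cdot\|_1$,*

$$\|H^{-1/2}\dot HH^{-1/2}\|\le26\vartheta\|s\|_H,\qquad\|H^{-1/2}\dot HH^{-1/2}\|_1\le26\sqrt\kappa\,\|s\|_H.$$

Proof. We may suppose that $H=I$ at the point considered and that $|s|=1$. By (5),

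$$|c|\le1,\quad r|b_0|^2\le1,\quad q\sum b_ib_i^T\preceq I,\quad pP_0+q\sum P_i\preceq I.$$

In particular $|b_0|,|b_i|\le\vartheta$ and $|w|\le2\vartheta$. Using $\dot w=Hs-(w^Ts)w$, we compute

$$\begin{aligned}\dot b_0&=P_0s-(b_0^Ts)b_0,\\ \dot b_i&=-P_0s-P_is-(b_i^Ts)(b_0+b_i)-(b_0^Ts)b_i,\\ \dot c&=s-P_0s-(c^Ts)(b_0+c)-(b_0^Ts)c.\end{aligned}$$

Since the data are quadratic, $\dot P_0=-(b_0^Ts)P_0$ and $\dot P_i=-((b_0+b_i)^Ts)P_i$.

In both norms, the deriv}ative of $cc^T$ is at most $2|\dot c|\le10\vartheta$. That of $rb_0b_0^T$ is at most $2r|b_0|(1/p+|b_0|^2)\le4\vartheta$. The derivative of $pP_0+q\sum P_i$ has operator norm at most $2\vartheta$.

On a unit vector $v$, the derivative of the remaining term of (5) has the value $2q\sum(b_i^Tv)(\dot b_i^Tv)$. The first term of $\dot b_i$ contributes at most $2\vartheta$, since $|q\sum b_i|=|rb_0-c|\le p\vartheta$ and $\|P_0\|\le1/p$. By the Cauchy–Schwarz inequality, the other three contribute at most $2\vartheta$, $4\vartheta$ and $2\vartheta$. The total is $26\vartheta$. This proves the first inequality, and the second one for $\kappa=n^2\vartheta^2$.

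For a linear program $P_0$ and all $P_i$ vanish. The derivative of $q\sum b_ib_i^T$ is then

$$-2q\sum(b_i^Ts)b_ib_i^T-(\bar bb_0^T+b_0\bar b^T)-2(b_0^Ts)\,q\sum b_ib_i^T,\qquad\bar b=q\sum(b_i^Ts)b_i.$$

We have $q|b_i|^2\le1$ and $q\sum|b_i|^2\le n$. The norm $\|\cdot\|_1$ of the first part is therefore at most

$$2\Big(q\sum(b_i^Ts)^2\Big)^{1/2}\Big(q\sum|b_i|^4\Big)^{1/2}\le2\sqrt{n/q}.$$

The other two parts contribute at most $2\vartheta$ and $2n/\sqrt r$. Altogether

$$\|\dot H\|_1\le16\vartheta+2\sqrt{n/q}+2n/\sqrt r\le20\sqrt\kappa.\qquad∎$$

From now on, $C$ denotes absolute constants.

**Proposition 9.** *Let (1) be quadratic, $q>0$, $p>1+mq$ and $\mu\le\mu^*$. Let BFGS make $K$ steps on $\Phi$ from any $x^0\in\operatorname{Int}X$ and any $B_0\succ0$, and suppose that $x^K$ is not a minimizer. Put*

$$S_0=S(B_0,\nabla^2\Phi(x^0)),\qquad\Delta=\ln\frac{\Phi(x^0)}{\Phi(x^K)},\qquad\varepsilon_K=\min\Big\{1,\ \ln\frac{\Phi(x^K)}{\inf\Phi}\Big\},$$

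*with $\varepsilon_K=1$ if $\inf\Phi=0$. Then*

$$K\le C\Big(S_0+\kappa\Delta+\ln\frac{2\kappa}{\varepsilon_K}\Big).$$

Proof. On a line $x+ts$ let $\varrho(t)=\|s\|_H$, let $d\ell=\varrho\,dt$, and put $z=d\ln\Phi/d\ell$. Denote derivatives in $t$ by primes. Proposition 8 gives $|z|\le2\vartheta$ and $|\varrho'|\le13\vartheta\varrho^2$. Since $\varrho^2=\Phi''/\Phi$,

$$\frac{dz}{d\ell}=1-z^2-z\frac{\varrho'}{\varrho^2}\ge1-15\vartheta|z|. \tag{18}$$

We draw two consequences from (18).

The first concerns the length $\ell_k$ of step $k$. Put $\delta_k=\ln(\Phi(x^k)/\Phi(x^{k+1}))$ and traverse the step backwards. Then $z(0)=0$, $z\ge0$ and $\int_0^{\ell_k}z\,d\ell=\delta_k$. Integration of (18) gives $z(\ell)\ge\ell-15\vartheta\delta_k$. Hence $\delta_k\ge\frac12(\ell_k-15\vartheta\delta_k)_+^2$, that is,

$$\ell_k\le\sqrt{2\delta_k}+15\vartheta\delta_k. \tag{19}$$

The Hessian is $\Phi H$, and $\Phi$ is monotone along the step. Therefore $L_k\le n\delta_k+26\sqrt\kappa\,\ell_k$. By the Cauchy–Schwarz inequality,

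$$\sum_{k<K}L_k\le391\kappa\Delta+26\sqrt{2\kappa K\Delta}. \tag{20}$$

The second concerns $\lambda=(w^TH^{-1}w)^{1/2}$ at $x^K$. Suppose that $\lambda\le1/(30\vartheta)$. On any ray from $x^K$ we have $z(0)\ge-\lambda$, and $dz/d\ell\ge1/2$ while $-\lambda\le z\le0$. Once $z\ge0$, it remains so by convexity. Thus $\ln\Phi$ falls by at most $\lambda^2$ along the ray, and $\varepsilon_K\le\lambda^2$. In every case, therefore, $\varepsilon_K\le900\vartheta^2\lambda^2$.

Since $\nu_K^2=\Phi(x^K)\lambda^2$ and $\nu_0^2\le4\vartheta^2\Phi(x^0)$, we obtain

$$\nu_0^2/\nu_K^2\le3600\,\kappa^2e^\Delta/\varepsilon_K. \tag{21}$$

Insert (20) and (21) in (16), and use $22\cdot26\sqrt{2\kappa K\Delta}\le K/2+C\kappa\Delta$. ∎

Let $\Gamma\ge1$ be the largest of the ratios $g_i(x)/g_i(x^0)$ on the compact set $\{x\in X: f(x)\le f(x^0)\}$.

**Corollary 1.** *Under the assumptions of Proposition 9, let $\mu=\mu^*$ and $0<\varepsilon<1$. Then BFGS reduces $f-\mu^*$ by the factor $\varepsilon$ within*

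$$C\Big(S_0+\kappa\big(p\ln(2/\varepsilon)+mq\ln\Gamma\big)\Big) \tag{22}$$

*iterations. For a linear program with $q=1$ and $p=2m+1$, this is $O(S_0+mn\ln(2\Gamma/\varepsilon))$.*

Proof. Let $x^*\in X^*$, $x\in\operatorname{Int}X$ and $0<t\le1$. At $x_t=x^*+t(x-x^*)$ we have

$$f(x_t)-\mu^*\le t(f(x)-\mu^*),\qquad g_i(x_t)\ge tg_i(x).$$

Hence $\Phi(x_t)\le t^{p-mq}\Phi(x)$, so that $\inf\Phi=0$ and $\varepsilon_K=1$.

Put $\rho=(f(x)-\mu^*)/(f(x^0)-\mu^*)$. The choice $t=\min\{1,1/\rho\}$ gives $g_i(x)\le\max\{1,\rho\}\,\Gamma g_i(x^0)$, and therefore

$$\Phi(x)/\Phi(x^0)\ge\min\{\rho^p,\rho^{p-mq}\}\,\Gamma^{-mq}.$$

In particular the level sets of $\Phi$ are bounded. A search ray on which $\Phi$ has no minimizer must then end at a point of $X^*$, and this solves (1).

Otherwise the run continues. As long as $\rho>\varepsilon$ at $x^K$, we have $\Delta\le p\ln(1/\varepsilon)+mq\ln\Gamma$, and Proposition 9 gives (22).

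In the linear case, the boundedness of $X^*$ implies $m\ge n$. With the stated exponents $r=m$, so $\kappa\le3n$. ∎

**Corollary 2.** *Let $0<\varepsilon\le1/2$.*

*a) If $q\le\eta$ and $p\ge1+2q$, the run of Proposition 5 needs $\Theta((p/q)\ln(1/\varepsilon))$ iterations, with absolute constants. Thus it attains (22) up to a constant factor.*

*b) On problem (14), apply BFGS to $\Phi$ with fixed admissible exponents and $\mu=0$, from the point (9) with the exact initial Hessian. Then $O(\ln(N/\varepsilon))$ iterations suffice.*

Proof. In both cases $S_0=0$ and $\Gamma\le1/(60h^2)$. In a), $\kappa=4/q$ and $q\ln\Gamma\le2q\ln(p/q)\le2p$, so (22) matches Proposition 5. In b), $\Gamma\le15N^2$, and all other parameters are independent of $N$. ∎

**7. On self-concordant functions and the method of centres.** Call $F$ a *nondegenerate self-concordant function* if it is a closed convex function of class $C^3$ with open domain and positive definite Hessian, and

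$$|D^3F(x)[s,s,s]|\le2\|s\|_x^3,\qquad\text{where }\|s\|_x^2=s^T\nabla^2F(x)s.$$

We use two standard facts [13, Section 4.1]. The first is that $|D^3F(x)[s,v,v]|\le2\|s\|_x\|v\|_x^2$. The second is that a damped Newton step from $x^0$ lowers $F$ by at least $\nu_0-\ln(1+\nu_0)$.

**Proposition 10.** *Let $F$ be a nondegenerate self-concordant function of $n$ variables, let $\Delta=F(x^0)-\inf F<\infty$, and let $0<\varepsilon\le1$. From any $B_0\succ0$, BFGS reaches $F(x^k)-\inf F\le\varepsilon$ within*

$$C\big(S_0+n^2\Delta+\ln(2/\varepsilon)\big)$$

*iterations.*

Proof. Measure length in the norm $\|\cdot\|_x$ and put $z=dF/d\ell$. In place of (18) we have $dz/d\ell\ge1-|z|$. With $\delta_k=F(x^k)-F(x^{k+1})$, the argument for (19) gives $\ell_k\le\sqrt{2\delta_k}+\delta_k$. By the first fact $L_k\le2n\ell_k$, so

$$\sum_{k<K}L_k\le2n\big(\Delta+\sqrt{2K\Delta}\big).$$

The argument on rays shows that $\nu_K\le1/2$ implies $F(x^K)-\inf F\le\nu_K^2$. Hence $\nu_K^2\ge\varepsilon/4$ until the required accuracy is reached. The second fact gives $\nu_0\le2\Delta+2$. Substitution in (16) completes the proof, as in Proposition 9. ∎

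Huard's function $(\mu-f)^p\prod g_i^q$, with $\mu>\mu^*$, is the third function studied in [2]. For quadratic problems and $p,q\ge1$, its negative logarithm is a nondegenerate self-concordant function. Proposition 10 therefore bounds the cost of computing a centre, provided that BFGS is applied to this logarithm.

**Final Conclusion.** Counted in outer steps, the sum type function has the better guarantee. Counted in BFGS iterations with exact searches, the order is reversed: on quadratic problems the sum type function can be exponentially slow for every admissible pair $p,q$, while the product function has a polynomial bound. For small $q$, the gain from a large ratio $p/q$ is paid for in the worst case by a number of iterations proportional to $p/q$.

We have not shown that the dependence on $n$ in the upper bounds is best possible. The exponential example uses curved constraints, so it leaves open the behaviour of BFGS on the sum type function for linear programs. Inexact line searches are not treated.
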